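# Gradient Expected Sarsa(λ) with Constant Step-Sizes: A Counterexample and a Short Proof of the Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Expected Sarsa(λ), or GES(λ), is an off-policy evaluation algorithm with linear function approximation. The main theorem of Yang et al. (2019) states that, with constant step-sizes, its expected primal-dual gap is $\mathcal O(1/T)$. We show that this statement is false, so it has no proof at full strength. On a three-state example satisfying all of its hypotheses, the gap does not even tend to zero. We then prove a corrected theorem by averaging the update and applying Cauchy–Schwarz once. It holds for arbitrary step-sizes and bounds the gap by an $\mathcal O(1/T)$ term plus a multiple of the averaged sampling noise. Finally, we estimate the noise term and show that the orders obtained cannot be improved.

## Introduction

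Gradient temporal difference methods stabilize off-policy learning by solving a convex-concave saddle-point problem (Liu et al. 2015). The usual guarantee for their primal-dual gap is $\mathcal O(1/\sqrt T)$. Yang et al. (2019, Theorem 4) assert the faster rate $\mathcal O(1/T)$ for GES(λ), assuming only bounded parameters and a condition on the product of the two step-sizes.

In this paper, we look for the simplest proof of that theorem and find that the statement must first be corrected. Its proof omits the sampling noise and analyzes a different recursion, that of Chambolle and Pock (2011). Both changes matter. With noise the rate fails, and without noise the stated constant can still fail.

What remains true has a very short proof. The standard arguments, including the four-line proof of Lu and Yang (2023), bound the gap at each step by the decrease of a squared distance and then average. We average first. The gradient field of GES(λ) is affine, so its value at the averaged iterate is the average of its values, and the update expresses this average as a telescoping sum. This identity is standard in linear stochastic approximation. Under the boundedness hypothesis that Yang et al. already make, it replaces the whole one-step analysis.

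### Contributions

- We disprove the $\mathcal O(1/T)$ gap bound for GES(λ), both along a trajectory and with independent samples (Theorem 1).
- We give a short proof of a corrected bound for the unmodified algorithm (Theorem 2), and derive its rates under sampling (Theorem 3).

## Preliminary and Some Notations

This section recalls the algorithm and the statement under discussion.

**Reinforcement Learning.** A behavior policy $\mu$ generates states $S_t$, actions $a_t$ and rewards $R_{t+1}$ in a Markov decision process with discount $\gamma\in(0,1)$. For a target policy $\pi$, a feature map $\phi$ and $\lambda\in[0,1]$, let

$$\phi_t=\phi(S_t,a_t),\qquad \rho_t=\frac{\pi(a_t|S_t)}{\mu(a_t|S_t)},\qquad e_t=\gamma\lambda\rho_te_{t-1}+\phi_t,\qquad e_{-1}=0,$$

$$\hat A_t=e_t\big(\gamma\,\mathbb E_\pi[\phi(S_{t+1},\cdot)]-\phi_t\big)^\top,\qquad \hat b_t=R_{t+1}e_t,\qquad \hat M_t=\phi_t\phi_t^\top .$$

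We write $A$, $b$ and $M\succeq0$ for the stationary means of these three estimates. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_P^2=x^\top Px$.

**Gradient Expected Sarsa(λ).** Starting from $\theta_0=\omega_0=0$, with constants $\alpha,\beta>0$, the algorithm is

$$\theta_{t+1}=\theta_t-\alpha\hat A_t^\top\omega_t,\qquad \omega_{t+1}=\omega_t+\beta(\hat A_t\theta_t+\hat b_t-\hat M_t\omega_t).\tag{1}$$

For $z=(\theta,\omega)$, define

$$F(z)=\big(A^\top\omega,\;M\omega-A\theta-b\big),\qquad H=\operatorname{diag}(\alpha^{-1}I,\beta^{-1}I).$$

Define $\hat F_t$ in the same way from $\hat A_t,\hat b_t,\hat M_t$, and let $n_t=\hat F_t(z_t)-F(z_t)$ be the *noise*. Then (1) reads

$$H(z_t-z_{t+1})=F(z_t)+n_t.\tag{2}$$

A bar denotes the average over $t=1,\dots,T$, as in $\bar z_T$ and $\bar n_T$.

**Primal-Dual Gap.** Let $\Psi(\theta,\omega)=(A\theta+b)^\top\omega-\frac12\|\omega\|_M^2$. When $M$ is invertible, its maximum over $\omega$ is the mean square projected Bellman error, $\mathrm{MSPBE}(\theta)=\frac12\|A\theta+b\|_{M^{-1}}^2$. For a bounded set $D=D_\theta\times D_\omega$, put

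$$\epsilon_\Psi(z)=\sup_{(\theta',\omega')\in D}\{\Psi(\theta,\omega')-\Psi(\theta',\omega)\},\qquad d=\sup_{z'\in D}\|z'-z_0\|_H .$$

**Claim** (Yang et al. 2019, Theorem 4). *If $\sqrt{\alpha\beta}\,\|A\|<1$ and the parameters lie in the bounded set $D$, then the iterates (1) satisfy*

$$\mathbb E[\epsilon_\Psi(\bar z_T)]\le\frac1T\sup_{(\theta,\omega)\in D}\Big\{\frac{\|\theta-\theta_0\|^2}{2\alpha}+\frac{\|\omega-\omega_0\|^2}{2\beta}\Big\}=\frac{d^2}{2T}.\tag{3}$$

We take the reading most favorable to the Claim: $D$ contains the saddle point and every iterate, and the gap is restricted to $D$. The unrestricted gap is at least as large, so our counterexamples apply to it too.

## Failure of the $\mathcal O(1/T)$ Rate

In this section, we give one example against the rate in (3) and one against its constant.

### A Three-State Example

The states are $0,1,2$, the actions are $\pm1$, and $\pi=\mu$ is uniform.

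- In state $0$, action $+1$ pays $+1$ and leads to state $2$. Action $-1$ pays $-1$ and leads to state $1$.
- Under either action, state $2$ leads to state $1$ and state $1$ leads to state $0$, with zero reward.

The chain is irreducible and aperiodic, with stationary distribution $(\frac25,\frac25,\frac15)$. Take $\lambda=0$, any $\gamma$, and $\phi(s,a)=\mathbf 1\{s=0\}$. With $I_t=\mathbf 1\{S_t=0\}$, we have $\hat A_t=-I_t$, $\hat b_t=I_ta_t$ and $\hat M_t=I_t$. Hence $A=-\frac25$, $b=0$, $M=\frac25$, and the saddle point is the origin. Update (1) becomes

$$\theta_{t+1}=\theta_t+\alpha I_t\omega_t,\qquad \omega_{t+1}=\omega_t+\beta I_t(a_t-\theta_t-\omega_t).\tag{4}$$

**Theorem 1** (Counterexample). *Fix any $\alpha,\beta\in(0,1)$. For every sufficiently large $L$, the example satisfies all hypotheses of the Claim with $D=[-L,L]^2$, and the following hold.*

**(I)** *Along a trajectory with any initial distribution,*

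$$\liminf_{T\to\infty}\mathbb E[\epsilon_\Psi(\bar z_T)]\ge\frac{2L\beta}{25}>0 .$$

**(II)** *If the transitions are instead drawn independently from their stationary distribution,*

$$\liminf_{T\to\infty}\sqrt T\;\mathbb E[\epsilon_\Psi(\bar z_T)]>0 .$$

*Proof.* See Appendix A. ∎

**Remark 1.** In (I), a positive reward raises $\omega$, and the new value is held for three steps. A negative reward lowers it, and the new value is held for only two. The time average is therefore biased upwards. Projecting onto $D$ would change nothing, because the iterates never leave $D$.

### A Noise-Free Example

Take one state, one action, $\phi=1$, reward $1$, $\gamma=\frac12$ and $\lambda=0$. Then $A=-\frac12$, $b=M=1$ and $n_t=0$. The step-sizes $\alpha=\frac32$ and $\beta=2$ give $\sqrt{\alpha\beta}\,\|A\|=\sqrt3/2<1$. The update is

$$\theta_{t+1}=\theta_t+\tfrac34\omega_t,\qquad \omega_{t+1}=2-\theta_t-\omega_t .$$

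By induction, $z_{2k}=(2-2\cdot4^{-k},\,0)$ and $z_{2k+1}=(2-2\cdot4^{-k},\,2\cdot4^{-k})$. The iterates stay in $D=[0,2]^2$ and converge to the saddle point $(2,0)$. Yet (3) fails at $T=1$:

$$\epsilon_\Psi(0,2)=\max_{\omega\in[0,2]}\big(\omega-\tfrac12\omega^2\big)-\min_{\theta\in[0,2]}(-\theta)=\frac52>\frac73=\frac{d^2}{2}.$$

## Convergence of Gradient Expected Sarsa(λ)

In this section, we state the corrected theorem and estimate its noise term. We then identify the recursion for which (3) holds as written.

### Convergence Analysis

**Theorem 2** (Convergence of GES(λ)). *Let $\alpha,\beta>0$ be arbitrary. On every sample path of (1) with $\|z_t-z_0\|_H\le r$ for $1\le t\le T+1$,*

$$\epsilon_\Psi(\bar z_T)\le(d+r)\Big(\frac{2r}{T}+\|\bar n_T\|_{H^{-1}}\Big).\tag{5}$$

*In particular, if the iterates lie in $D$, then*

$$\epsilon_\Psi(\bar z_T)\le\frac{4d^2}{T}+2d\,\|\bar n_T\|_{H^{-1}}.\tag{6}$$

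*Proof.* See Appendix B. ∎

**Remark 2.** Suppose that the update uses the exact means, so that $n_t=0$.

**(I)** Inequality (6) is then the Claim up to a factor $8$, with no step-size condition and no invertibility assumption on $A$ or $M$. The noise-free example shows that some factor greater than $1$ is necessary.

**(II)** If $D$ is large enough that $r\le d/5$, then (5) is at most $12d^2/(25T)$. In this case (3) holds with its original constant.

### Noise Analysis

Write $F(z)=Gx$ and $\hat F_t(z)=\hat G_tx$, where $x=(z,1)$. Let $\mathcal F_t$ be the history before the $t$-th sample, so that $z_t$ is $\mathcal F_t$-measurable and $\hat G_t$ is $\mathcal F_{t+1}$-measurable.

**Assumption 1** (Mixing). *There are constants $g,\tau$ such that, almost surely and for all $t$,*

$$\|G\|\le g,\qquad\|\hat G_t\|\le g,\qquad\sum_{k\ge0}\big\|\mathbb E[\hat G_{t+k}-G\mid\mathcal F_t]\big\|\le\tau .$$

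Bounded, independent, unbiased samples satisfy this with $\tau=0$. It also holds along a finite irreducible aperiodic chain with bounded rewards, provided $\gamma\lambda\rho_{\max}<1$, where $\rho_{\max}$ is the largest importance ratio. We check this in Appendix C.

**Theorem 3** (Rates under Sampling). *Suppose that Assumption 1 holds and that $1+\mathbb E\|z_t\|^2\le K^2$ for $t\le T+1$. Let $\eta=\max(\alpha,\beta)$ and*

$$\nu_T=K\Big(\frac{2g+4\tau}{\sqrt T}+g\tau\eta\Big).$$

*Then $\mathbb E\|\bar n_T\|^2\le\nu_T^2$, and the following hold.*

**(I)** *If the iterates lie in $D$ almost surely, then*

$$\mathbb E[\epsilon_\Psi(\bar z_T)]\le\frac{4d^2}{T}+2d\sqrt\eta\,\nu_T .$$

**(II)** *If $A$ and $M$ are invertible, there is a constant $C$ depending only on them such that*

$$\mathbb E[\mathrm{MSPBE}(\bar\theta_T)]\le C\Big(\frac{2K}{\min(\alpha,\beta)\,T}+\nu_T\Big)^2 .$$

*Proof.* See Appendix C. ∎

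**Remark 3.** For $\alpha=\beta$ and a fixed set $D$ containing the iterates, part (I) gives

$$\mathbb E[\epsilon_\Psi(\bar z_T)]=\mathcal O\Big(\frac1{\alpha T}+\frac1{\sqrt T}+\tau\alpha\Big).$$

The Claim retains only the first term. Theorem 1(II) shows that the second is necessary, and Theorem 1(I) shows that the third is necessary. With independent samples and fixed step-sizes, part (II) does give the rate $\mathcal O(1/T)$ for the MSPBE, as long as the iterates are bounded in mean square.

### The Recursion behind the Original Bound

Appendix I of Yang et al. (2019) departs from (1) in three ways. It uses $A,b,M$ in place of their estimates. In its Proposition 3, it evaluates $M\omega$ and $A^\top\omega$ at $\omega_{t+1}$ rather than at $\omega_t$. It then applies that proposition with $2\theta_t-\theta_{t-1}$ in place of $\theta_t$. Together these changes give the Chambolle–Pock recursion

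$$\omega_{t+1}=\omega_t+\beta\big(A(2\theta_t-\theta_{t-1})+b-M\omega_{t+1}\big),\qquad\theta_{t+1}=\theta_t-\alpha A^\top\omega_{t+1}.\tag{7}$$

**Proposition 1** (Chambolle and Pock 2011). *Let $\omega_0=0$, $\theta_{-1}=\theta_0$ and $\sqrt{\alpha\beta}\,\|A\|<1$. For every bounded $D$ and every $T\ge1$, the iterates (7) satisfy $\epsilon_\Psi(\bar z_T)\le d^2/(2T)$.*

*Proof.* See Appendix D. ∎

### Related Works and Comparison

Chambolle and Pock (2011) prove the $\mathcal O(1/T)$ gap bound for (7) by controlling cross terms with Young's inequality, and the argument of Yang et al. (2019) has the same structure. The simplest proof of this rate that we know is due to Lu and Yang (2023). They write the method as $P(z_t-z_{t+1})=F(z_{t+1})$ with $P$ symmetric and positive semidefinite, apply the three-point identity, telescope, and use Jensen's inequality. Appendix D is their argument in a block-diagonal metric that is also known (see Dai and Yan 2026, Section 5.4). We claim no novelty for it.

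The explicit update of GES(λ), put in that form, has a non-symmetric $P$ whenever $A\ne0$. Theorem 2 treats it directly, without an implicit reformulation, the three-point identity or a step-size condition. The saving comes from two features of this problem: $F$ is affine, and bounded iterates are a hypothesis. Lu and Yang need neither feature for the methods they study.

Summing a linear recursion to control its average is a standard device in the analysis of Polyak–Ruppert averaging (Polyak and Juditsky 1992; Mou et al. 2020). The same telescoping gives the gap of a bilinear example in Nan et al. (2026, Remark C.1). Our noise estimate uses the martingale decomposition of Gordin (1969).

The rates in Theorem 3 agree with the existing theory. Liu et al. (2015) and Wang et al. (2017) bound the gap of projected gradient TD methods. Lakshminarayanan and Szepesvári (2018) obtain $\mathcal O(1/T)$ mean square error from independent samples. Huo, Chen, and Xie (2022) and Kwon et al. (2024) show that Markovian data cause a bias of the order of the step-sizes, and Theorem 1(I) is an elementary instance of this phenomenon. A later paper on GES(λ) (Yang et al. 2021) states different guarantees: a linear rate with true gradients, and an error bound with a floor determined by the step-sizes.

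Table 1 compares the proofs of the gap bounds.

| Reference | Recursion analyzed | Step-size condition | Tools beyond convexity-concavity |
|---|---|---|---|
| Chambolle and Pock (2011); Yang et al. (2019, Appendix I) | extrapolated and implicit | product bound | three-point identity, Young's inequality, telescoping with cross terms, Jensen |
| Lu and Yang (2023) | extrapolated and implicit | product bound | change of metric, three-point identity, telescoping, Jensen |
| Theorem 2 | GES(λ), with bounded iterates | none | telescoping, Cauchy–Schwarz |

*Table 1: Proofs of primal-dual gap bounds.*

## Conclusion

In this paper, we showed that the stated $\mathcal O(1/T)$ gap bound for GES(λ) is false. Averaging the update gives a short proof of a corrected bound, which recovers that rate in the absence of noise. Under sampling, the bound acquires a term of order $1/\sqrt T$ and, for Markovian data, a term of the order of the step-size. A three-state example shows that neither term can be removed. As in the original statement, boundedness of the iterates is assumed rather than derived.

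## References

Chambolle, A., and Pock, T. 2011. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision* 40:120–145.

Dai, S., and Yan, M. 2026. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482.

Gordin, M. I. 1969. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR* 188:739–741.

Huo, D.; Chen, Y.; and Xie, Q. 2022. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.

Kwon, J.; Dotson, L.; Chen, Y.; and Xie, Q. 2024. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067.

Lakshminarayanan, C., and Szepesvári, C. 2018. Linear stochastic approximation: How far does constant step-size and iterate averaging go? In *AISTATS*.

Liu, B.; Liu, J.; Ghavamzadeh, M.; Mahadevan, S.; and Petrik, M. 2015. Finite-sample analysis of proximal gradient TD algorithms. In *UAI*.

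Lu, H., and Yang, J. 2023. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165.

Mou, W.; Li, C. J.; Wainwright, M. J.; Bartlett, P. L.; and Jordan, M. I. 2020. On linear stochastic approximation: Fine-grained Polyak-Ruppert and non-asymptotic concentration. arXiv:2004.04719.

Nan, T.; Iyengar, G.; Kroer, C.; and Das Gupta, S. 2026. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995.

Polyak, B. T., and Juditsky, A. B. 1992. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30(4):838–855.

Wang, Y.; Chen, W.; Liu, Y.; Ma, Z.-M.; and Liu, T.-Y. 2017. Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. In *NeurIPS*.

Yang, L.; Zhang, Y.; Wen, J.; Zheng, Q.; Li, P.; and Pan, G. 2019. Expected Sarsa(λ) with control variate for variance reduction. arXiv:1906.11058.

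Yang, L.; Zheng, G.; Zhang, Y.; Zheng, Q.; Li, P.; and Pan, G. 2021. On convergence of gradient Expected Sarsa(λ). In *AAAI*.

## Appendix A: Proof of Theorem 1

### The Hypotheses Hold

The step-size condition holds because $\|A\|=\frac25$. Under either sampling scheme, a step of (4) either leaves $z$ unchanged or maps it to $Jz\pm(0,\beta)$, where

$$J=\begin{pmatrix}1&\alpha\\-\beta&1-\beta\end{pmatrix}.$$

The eigenvalues of $J$ are $1-\frac\beta2\pm\sqrt{\beta^2/4-\alpha\beta}$. If they are real, they lie in $(1-\beta,1)$. Otherwise their squared modulus is $\det J=1-\beta(1-\alpha)<1$. Hence $L_0=\beta\sum_{k\ge0}\|J^k\|$ is finite, and $\|z_t\|\le L_0$ on every sample path. Fix any $L\ge L_0$.

Here $\Psi(\theta,\omega)=-\frac25\theta\omega-\frac15\omega^2$. Choosing $\omega'=0$ and $\theta'=L\operatorname{sign}(\bar\omega_T)$ in the definition of the gap gives

$$\epsilon_\Psi(\bar z_T)\ge\tfrac25L\,|\bar\omega_T|.\tag{8}$$

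Summing the first equation of (4) gives

$$\Big|\sum_{t=1}^TI_t\omega_t\Big|=\frac{|\theta_{T+1}-\theta_1|}{\alpha}\le\frac{2L}{\alpha}.\tag{9}$$

### Proof of (I)

Let

$$m_t(s)=\mathbb E[\omega_t\mathbf 1\{S_t=s\}],\qquad p_t=\mathbb P(S_t=0),\qquad c_t=\mathbb E\big[I_t\big((1-\beta)\omega_t-\beta\theta_t\big)\big].$$

The action $a_t$ is a fair sign independent of $(S_t,z_t)$, so (4) yields

$$m_{t+1}(0)=m_t(1),\qquad m_{t+1}(1)=\frac{c_t-\beta p_t}2+m_t(2),\qquad m_{t+1}(2)=\frac{c_t+\beta p_t}2 .$$

Eliminating $c_t$ gives $m_{t+1}(1)=m_{t+1}(2)+m_t(2)-\beta p_t$.

Now average over $t=1,\dots,T$. All these sequences are bounded, so shifting an index changes an average by $\mathcal O(1/T)$. By (9), the average of $m_t(0)$ tends to $0$. Hence the average of $m_t(1)$ also tends to $0$. Since $p_t\to\frac25$, the average of $m_t(2)$ tends to $\beta/5$.

Adding the three averages gives $\mathbb E[\bar\omega_T]\to\beta/5$. Together with (8), this proves (I). ∎

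### Proof of (II)

Now the $I_t$ are independent Bernoulli variables with mean $\frac25$, and $I_t$ is independent of the past. Therefore

$$N_T=\sum_{t=1}^T\big(\tfrac25-I_t\big)\omega_t$$

is a martingale with increments bounded by $L$.

The independent sign in (4) gives $\mathbb E[\omega_t^2]\ge\frac25\beta^2$ for $t\ge1$. Thus

$$\mathbb E[N_T^2]=\tfrac6{25}\sum_{t=1}^T\mathbb E[\omega_t^2]\ge\tfrac{12}{125}\beta^2T .$$

The Azuma–Hoeffding inequality states that $\mathbb P(|N_T|\ge u)\le2e^{-u^2/(2L^2T)}$. Integrating it against $4u^3\,du$ gives $\mathbb E[N_T^4]\le16L^4T^2$. By Hölder's inequality,

$$\mathbb E|N_T|\ge\frac{(\mathbb E[N_T^2])^{3/2}}{(\mathbb E[N_T^4])^{1/2}}\ge c\sqrt T$$

for some $c>0$ independent of $T$. Since $\frac25T\bar\omega_T=N_T+\sum_{t=1}^TI_t\omega_t$, inequalities (8) and (9) give

$$\mathbb E[\epsilon_\Psi(\bar z_T)]\ge\frac LT\Big(c\sqrt T-\frac{2L}\alpha\Big).$$

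This proves (II). ∎

## Appendix B: Proof of Theorem 2

Since $F$ is affine, averaging (2) over $t=1,\dots,T$ gives

$$F(\bar z_T)=\frac{H(z_1-z_{T+1})}{T}-\bar n_T.\tag{10}$$

The function $\Psi$ is affine in $\theta$ and concave in $\omega$, and $F=(\nabla_\theta\Psi,-\nabla_\omega\Psi)$. For every $z'=(\theta',\omega')\in D$, the tangent inequality and then Cauchy–Schwarz give

$$\Psi(\bar\theta_T,\omega')-\Psi(\theta',\bar\omega_T)\le\langle F(\bar z_T),\bar z_T-z'\rangle\le\Big(\frac{\|z_1-z_{T+1}\|_H}{T}+\|\bar n_T\|_{H^{-1}}\Big)\|\bar z_T-z'\|_H .$$

Here $\|z_1-z_{T+1}\|_H\le2r$ and $\|\bar z_T-z'\|_H\le r+d$, which proves (5). Taking $r=d$ gives (6). ∎

## Appendix C: Proof of Theorem 3

### The Noise Bound

Let $x_t=(z_t,1)$ and $\Delta_t=\hat G_t-G$, so that $n_t=\Delta_tx_t$. Define

$$W_t=\sum_{k\ge0}\mathbb E[\Delta_{t+k}\mid\mathcal F_t],\qquad U_t=\Delta_t+W_{t+1}-W_t .$$

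Then $\|W_t\|\le\tau$ and $\|U_t\|\le2g+2\tau$. Moreover, $U_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[U_t\mid\mathcal F_t]=0$. Summation by parts gives

$$\sum_{t=1}^Tn_t=\sum_{t=1}^TU_tx_t+\big(W_1x_1-W_{T+1}x_{T+1}\big)+\sum_{t=1}^TW_{t+1}(x_{t+1}-x_t).$$

We bound the $L^2$ norms of the three terms.

- The first is a sum of martingale differences, so its norm is at most $(2g+2\tau)K\sqrt T$.
- The second has norm at most $2\tau K\le2\tau K\sqrt T$.
- The third has norm at most $T\tau\eta gK$, because (1) gives $\|x_{t+1}-x_t\|\le\eta g\|x_t\|$.

Adding these bounds and dividing by $T$ proves $\mathbb E\|\bar n_T\|^2\le\nu_T^2$.

### Proof of (I) and (II)

Part (I) follows from (6) and $\|\bar n_T\|_{H^{-1}}\le\sqrt\eta\,\|\bar n_T\|$.

For (II), write $F=(F_1,F_2)$. Then $A\theta+b=M(A^\top)^{-1}F_1(z)-F_2(z)$, so $\mathrm{MSPBE}(\theta)\le C\|F(z)\|^2$ with $C$ depending only on $A$ and $M$. By (10), the $L^2$ norm of $F(\bar z_T)$ is at most $2K/(\min(\alpha,\beta)T)+\nu_T$. ∎

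### Assumption 1 along a Trajectory

Suppose that the behavior chain is finite, irreducible and aperiodic, that rewards are bounded, and that $\gamma\lambda\rho_{\max}\le\kappa$ for some $\kappa\in(0,1)$. Then the traces are bounded, and so is $\hat G_t$.

Let $j=\lfloor k/2\rfloor$, and truncate $e_{t+k}$ to the terms involving $\phi_{t+k-j},\dots,\phi_{t+k}$. This changes $\hat G_{t+k}$ by $\mathcal O(\kappa^j)$, and the same truncation changes the stationary mean $G$ by $\mathcal O(\kappa^j)$.

The truncated matrix is a bounded function of the trajectory from time $t+k-j$ onwards. Given $\mathcal F_t$, the law of that trajectory is within $\mathcal O(q^{k-j})$ of the stationary law in total variation, for some $q<1$. Hence

$$\big\|\mathbb E[\Delta_{t+k}\mid\mathcal F_t]\big\|=\mathcal O(\kappa^j+q^{k-j})$$

uniformly in $t$. This is summable in $k$. ∎

## Appendix D: Proof of Proposition 1

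We have $\theta_t-\theta_{t-1}=-\alpha A^\top\omega_t$ for all $t\ge0$, where the case $t=0$ uses $\omega_0=0$. Hence

$$2\theta_t-\theta_{t-1}=\theta_{t+1}+\alpha A^\top(\omega_{t+1}-\omega_t).$$

Substituting this into (7) gives

$$P(z_t-z_{t+1})=F(z_{t+1}),\qquad P=\operatorname{diag}\big(\alpha^{-1}I,\;\beta^{-1}I-\alpha AA^\top\big).$$

The step-size condition gives $0\preceq P\preceq H$. As in Lu and Yang (2023), for every $z'=(\theta',\omega')\in D$,

$$\begin{aligned}\Psi(\theta_{t+1},\omega')-\Psi(\theta',\omega_{t+1})&\le\langle P(z_t-z_{t+1}),\,z_{t+1}-z'\rangle\\&=\tfrac12\|z_t-z'\|_P^2-\tfrac12\|z_{t+1}-z'\|_P^2-\tfrac12\|z_t-z_{t+1}\|_P^2 .\end{aligned}$$

The sum of the right side over $t=0,\dots,T-1$ is at most $\frac12\|z_0-z'\|_P^2\le\frac12d^2$. The left side is convex in $z_{t+1}$, so Jensen's inequality gives $\epsilon_\Psi(\bar z_T)\le d^2/(2T)$. ∎
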